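# Beating one half for the maximum saving partition problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the MAXIMUM SAVING PARTITION PROBLEM, items with non-negative weights are divided into feasible sets of an independence system, and a set $S$ saves its total weight minus a cost $f(S)$. Hassin and Monnot proved that a matching yields half of the optimal saving for five cost functions. We improve the ratio for all five, with no further restriction on the weights. For every fixed $\varepsilon>0$, and given a feasibility test, we obtain in deterministic polynomial time the ratio $\frac{7}{10}-\varepsilon$ for **Max**, $\frac{15}{22}-\varepsilon$ for **Min**, **Max-Convex** and **Ext-Convex**, and $\frac{13}{20}-\varepsilon$ for **Mean**.

*Keywords:* Partitioning; Color saving; Approximation algorithms; Local search

## 1. Introduction

Suppose that a set $V$ of $n$ jobs, or *items*, is to be processed in batches. Item $i$ costs $w_i\ge0$ when it is processed alone, and a batch $S$ costs $f(S)$. The permitted batches form a family $\mathscr S$ of *feasible* sets, which contains all singletons and is closed under taking subsets. The MAXIMUM SAVING PARTITION PROBLEM asks for a partition of $V$ into feasible sets that maximizes the sum of the savings
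$$d(S)=\sum_{i\in S}w_i-f(S).$$

Hassin and Monnot [6] considered five cost functions. For $S=\{1,\dots,a\}$ with $a\ge2$ and $w_1\ge\dots\ge w_a$, and for a constant $0\le\alpha<1$, they are:

- **Min**: $f(S)=w_a$.
- **Max**: $f(S)=w_1$.
- **Mean**: $f(S)=(w_1+\dots+w_a)/a$.
- **Max-Convex**: $f(S)=\alpha w_1+(1-\alpha)w_2$.
- **Ext-Convex**: $f(S)=\alpha w_1+(1-\alpha)w_a$.

When the feasible sets are the stable sets of a graph and all weights equal 1, each of these gives the COLOR SAVING PROBLEM. Its approximation ratio has been raised in several steps, among them $\frac23$ [5], $\frac{289}{360}$ [3] and $\frac{193}{240}$ [1].

Less is known for arbitrary weights. Demange et al. [2] obtained the ratio $\frac12$ for coloring with **Max**, and the main theorem of [6] gives $\frac12$ for all five functions in any independence system. The better ratios in [6] depend on the weights and never exceed $\frac23$. With two distinct weights, for example, they are about $0.548$ for **Min** and $0.585$ for **Max**. The recent weighted 3-set packing algorithm of Wang, Yu and Yu [9] gives $\frac23-\varepsilon$ when feasible sets have at most three items, but restricting a general instance to such sets may already lose a third of the saving. To our knowledge, no constant above $\frac12$ was known for any of the five functions in general.

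We prove the ratios $\frac7{10}-\varepsilon$ for **Max**, $\frac{15}{22}-\varepsilon$ for **Min**, **Max-Convex** and **Ext-Convex**, and $\frac{13}{20}-\varepsilon$ for **Mean**. Since $\frac{15}{22}>\frac23$, the results for **Min** and **Max** also improve all the weight-dependent ratios of [6] for these functions. The running time is polynomial for fixed $\varepsilon$, with an exponent that grows very quickly as $\varepsilon$ decreases.

Our algorithm is a non-oblivious local search [7], that is, it improves a potential in place of the objective. Its exchanges are of the kind used for set cover by Gupta, Lee and Li [4], whose potentials depend on set sizes. The analysis attaches two prices to each item. To construct them we adapt the argument of [9, Section 5], which unfolds exchanges into trees, projects them back through level sets, and averages over depths. Here an exchange may take only part of a set, so we develop a version for submodular losses and supermodular gains. The other ingredients are potentials based on the ranks of items within a set and, for **Mean**, an edge coloring argument.

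Our notation is as follows. All input numbers are rational, and $\mathscr S$ is given by a membership test. We write *opt* for the optimal saving and *apx* for the saving of our solution. For a vector $x$, let $x(S)=\sum_{v\in S}x_v$, and abbreviate $S\setminus\{v\}$ to $S-v$. Set functions are extended to partitions by summation, and $d(\emptyset)=0$. We fix an order of $V$ by non-increasing weight. When discussing one set, we call its items $1,2,\dots$ in this order and put $[j]=\{1,\dots,j\}$.

Four of the five functions can be treated together. Call $f$ *graded* if there are fixed rationals $1\ge\lambda_2\ge\lambda_3\ge\dots\ge0$ such that, for every $S=\{1,\dots,a\}$,
$$d(S)=\sum_{j=2}^a u_j(S),\qquad u_j(S)=w_j+\lambda_j(w_{j-1}-w_j).$$
Taking all $\lambda_j$ equal to $0$, $1$ or $1-\alpha$ gives **Max**, **Min** or **Ext-Convex**, respectively. Taking $\lambda_2=1-\alpha$ and $\lambda_j=0$ for $j\ge3$ gives **Max-Convex**. Since $w_j\le u_j(S)\le w_{j-1}$, the sequence $u_j(S)$ is non-increasing. Moreover, if the $j$th item of $S$ is the $i$th item of $T\subseteq S$ and $i\ge2$, then
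$$u_i(T)\ge u_j(S).\tag{1}$$
Indeed, $\lambda_i\ge\lambda_j$, and the predecessor of this item in $T$ weighs at least $w_{j-1}$.

Section 2 presents the algorithm and the prices. Sections 3–5 treat graded functions, **Max** and **Mean**. We leave open whether the ratios known for unit weights can be reached for arbitrary weights.

## 2. Generic algorithm

In this section $f$ is graded or is **Mean**, and $k\ge4$ is an even integer. Let $M$ be the largest saving of a feasible set with at most two items.

**Lemma 1.** *We have $M\le opt\le nM$. There is a partition $\mathcal O$ of $V$ into feasible sets of size at most $k$ with $d(\mathcal O)\ge(1-\frac2k)\,opt$.*

**Proof.** Savings are non-negative, so $M\le opt$. Every set $S$ with at least two items satisfies $d(S)\le|S|\,d(\{1,2\})$, so $opt\le nM$.

Consider a set $S$ of an optimal solution with $|S|>k$. If $f$ is graded, cut $S$ into consecutive blocks of $k$ items, the last possibly shorter. By (1), we lose at most the terms $u_{ik+1}(S)$, $i\ge1$. Each is at most the average of $u_{(i-1)k+2}(S),\dots,u_{ik+1}(S)$, so the loss is at most $d(S)/k$.

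For **Mean**, cut $S$ into sets with sizes between $k/2$ and $k$. Together they save at least $(1-\frac2k)w(S)\ge(1-\frac2k)d(S)$. $\square$

The algorithm uses a *potential* $\varphi$, which is a set function with $0\le\varphi(S)\le45\,d(S)$. It will be specified for each criterion. Put
$$K=2k^{2k^2+2},\qquad \delta=\frac{M}{nk^2}.$$
An *exchange* selects disjoint feasible sets of size at most $k$ whose union $X$ has at most $K$ items. It removes the items of $X$ from their current sets and adds the selected sets to the partition.

**Algorithm 1.**

1. Let $\mathcal A$ be the partition into singletons. If $M=0$, return it.
2. As long as some exchange increases $\varphi(\mathcal A)$ by more than $\delta$, perform it.
3. Return $\mathcal A$.

The potential is at most $45nM$, so there are at most $45n^2k^2$ iterations. For fixed $k$, each examines $O(n^K)$ exchanges. From now on $\mathcal A$ is the output, $\mathcal O$ is the partition of Lemma 1, and $M>0$.

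A *loss function* for $A\in\mathcal A$ is a submodular function $L_A$ on $2^A$ such that
$$L_A(\emptyset)=0,\qquad L_A(R)\ge\varphi(A)-\varphi(A\setminus R),\qquad L_A(\{v\})\le45\,d(A)$$
for all $R\subseteq A$ and $v\in A$. A *gain function* for $O\in\mathcal O$ is a supermodular function $g_O\le\varphi$ on $2^O$ that vanishes on sets of size at most one.

**Lemma 2.** *Choose a loss function for every $A\in\mathcal A$ and a gain function for every $O\in\mathcal O$. Then there are vectors $p\ge q\ge0$ and $r\ge0$, indexed by $V$, such that $r(V)\le47\,opt/k$ and*
$$p_v+q(R-v)\le L_A(R)+r_v\qquad(v\in R\subseteq A\in\mathcal A),\tag{2}$$
$$q_v+p(T-v)\ge g_O(T)-r_v\qquad(v\in T\subseteq O\in\mathcal O).\tag{3}$$

**Proof.** For $X\subseteq V$, put
$$L(X)=\delta|X|+\sum_{A\in\mathcal A}L_A(X\cap A),\qquad g(X)=\sum_{O\in\mathcal O}g_O(X\cap O).$$
Then $L$ is submodular and $g$ is supermodular. If $1\le|X|\le K$, selecting the nonempty sets $X\cap O$ is an exchange. It changes the potential by at least $g(X)-L(X)+\delta|X|$, and by at most $\delta$. Hence
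$$g(X)\le L(X)\qquad\text{whenever }|X|\le K.\tag{4}$$

Let $A_v\in\mathcal A$ and $O_v\in\mathcal O$ be the sets containing $v$. Starting from $q^0=0$, define
$$p^t_v=\min_{R:\,v\in R\subseteq A_v}\{L(R)-q^t(R-v)\},\qquad q^{t+1}_v=\max_{T:\,v\in T\subseteq O_v}\{g(T)-p^t(T-v)\}.$$
The choice $T=\{v\}$ shows that $q^1\ge q^0$. By induction, $q^t$ is non-decreasing in $t$ and $p^t$ is non-increasing.

We claim that $q^t\le p^t$ for $t\le k^2$. Unfolding the recursion expresses each of $q^t_v$ and $-p^t_v$ in the form
$$\sum_{T\in\mathcal T}g(T)-\sum_{R\in\mathcal R}L(R),\tag{5}$$
where $\mathcal T$ and $\mathcal R$ are lists of sets of size at most $k$, possibly with repetitions. We represent $q_v^0$ by the single term $g(\{v\})$. Induction gives the following properties.

- For $q^t_v$, the lists have at most $k^{2t}$ members in total, and $\mathcal T$ covers $v$ once more than $\mathcal R$ does.
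- For $-p^t_v$, they have at most $k^{2t+1}$ members in total, and $\mathcal R$ covers $v$ once more than $\mathcal T$ does.
- In both cases, the two lists cover every other item equally often.

Thus $q^t_v-p^t_v$ has the form (5), with two lists that cover each item $u$ the same number $m_u$ of times. For $t\le k^2$, at most $K$ items have $m_u>0$.

We now use standard uncrossing (see [8]). In either list, repeatedly replace two incomparable sets by their union and intersection. This preserves the numbers $m_u$ and does not decrease (5). The process ends, because the sum of the squared sizes increases. At the end, the nonempty members of each list are the level sets $X_i=\{u:m_u\ge i\}$, $1\le i\le\max_u m_u$. By (4),
$$q_v^t-p_v^t\le\sum_i\bigl(g(X_i)-L(X_i)\bigr)\le0,$$
which proves the claim.

In particular, $q_v^{k^2}\le L(\{v\})\le45\,d(A_v)+\delta$, and so $q^{k^2}(V)\le46k\cdot opt$. Some $t<k^2$ therefore satisfies $q^{t+1}(V)-q^t(V)\le46\,opt/k$. Take
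$$p=p^t,\qquad q=q^t,\qquad r_v=q_v^{t+1}-q_v^t+k\delta.$$
The recursion gives (2) and (3), and $r(V)\le46\,opt/k+M/k\le47\,opt/k$. $\square$

We shall add instances of (2) or (3) within one set $S$. The expression $\mu\times(v,R)$ denotes the instance for $v$ and $R$, multiplied by $\mu$. The symbols $\lesssim$ and $\gtrsim$ denote inequalities that hold up to an additive error of $15\,r(S)$. Summed over a partition, these errors amount to $O(opt/k)$.

## 3. Min and convex criteria: approximation results

Let $f$ be graded. Given numbers $0=c_1\le c_2\le\dots\le45$, put $\Phi_0=0$ and $\Phi_j=c_1+\dots+c_j$, and use the potential
$$\varphi(S)=\sum_{j=2}^{|S|}c_j\,u_j(S).\tag{6}$$

Consider $S=\{1,\dots,a\}$. For $2\le j\le a$, let $\omega_j=u_j(S)-u_{j+1}(S)\ge0$, where $u_{a+1}(S)=0$. Then
$$d(S)=\sum_{j=2}^a(j-1)\,\omega_j.\tag{7}$$
For $T,R\subseteq S$, define
$$g_S(T)=\sum_{j=2}^a\omega_j\,\Phi_{|T\cap[j]|},\qquad L_S(R)=g_S(S)-g_S(S\setminus R).$$
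The sequence $\Phi_j$ is convex, so $g_S$ is supermodular and $L_S$ is submodular. If $T=\{j_1<j_2<\cdots\}$, then (1) gives
$$g_S(T)=\sum_{i\ge2}c_i\,u_{j_i}(S)\le\varphi(T),$$
with equality for $T=S$. Hence $g_S$ is a gain function and $L_S$ is a loss function. In this section and the next, $p,q,r$ are given by Lemma 2 for these functions.

**Theorem 3.** *Let $f$ be graded, for example **Min**, **Max-Convex** or **Ext-Convex**. Use (6) with $(c_2,\dots,c_7)=(22,24,26,28,28,29)$ and $c_j=30$ for $j\ge8$. For every $\varepsilon>0$, Algorithm 1 with a suitable $k=O(1/\varepsilon)$ is a $(\frac{15}{22}-\varepsilon)$-approximation.*

**Proof.** Put $h_v=11p_v+4q_v$. We show that
$$h(A)\lesssim484\,d(A)\quad(A\in\mathcal A),\qquad h(O)\gtrsim330\,d(O)\quad(O\in\mathcal O).\tag{8}$$
For $A=\{v\}$ this holds because $q_v\le p_v\le r_v$. For $O=\{v\}$ it holds because $h_v\ge0$.

Let $|A|\ge2$, and add the following instances of (2):
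$$4\times(1,A),\quad 4\times(2,[2]),\quad 7\times(v,\{v\})\text{ for }v=1,2,\quad 11\times(v,\{v\})\text{ for }v\ge3.$$
The left side is $h(A)$. On the right, the coefficient of $\omega_j$ is
$$U_j=4\Phi_j+4(c_j+c_{j-1})+(11j-8)c_j.$$

Let $b=|O|\ge4$, and add the following instances of (3):
$$4\times(1,O),\quad4\times(2,O),\quad3\times(3,O),\quad1\times(3,[3]),\quad3\times(4,[4]).$$
Every $p_v$ receives coefficient 11 and every $q_v$ at most 4, so the left side is at most $h(O)$. On the right, the coefficient of $\omega_j$ is
$$G_j=11\Phi_j+\Phi_{\min\{j,3\}}+3\Phi_{\min\{j,4\}}.$$
If $b\in\{2,3\}$, use instead $\frac{15}{b}\times(v,O)$ for every $v\in O$. The left side is at most $h(O)$, because $q\le p$ and $\frac{15}b\ge4$. The coefficient of $\omega_j$ is $15\Phi_j=G_j$.

The first values are:

| $j$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\Phi_j$ | 22 | 46 | 72 | 100 | 128 | 157 | 187 |
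| $U_j$ | 484 | 968 | 1424 | 1932 | 2360 | 2857 | 3384 |
| $G_j$ | 330 | 690 | 1054 | 1362 | 1670 | 1989 | 2319 |

Each further step increases $U_j$ by at most 454 and $G_j$ by exactly 330. Thus $U_j\le484(j-1)$ and $G_j\ge330(j-1)$ for all $j\ge2$, and (7) gives (8).

Summing (8) over both partitions yields $330\,d(\mathcal O)\le484\,apx+O(opt/k)$. Since $\frac{330}{484}=\frac{15}{22}$, Lemma 1 completes the proof. $\square$

**Remark 4.** If $f$ is graded and every feasible set has at most three items, then $\varphi=d$ (that is, $c_j=1$ for $j\ge2$) gives the ratio $\frac34-\varepsilon$. Put $h_v=2p_v+q_v$. For $A$, replace the multipliers $4,4,7,11$ by $1,1,1,2$. The coefficients of $\omega_2$ and $\omega_3$ become 4 and 8, so $h(A)\lesssim4d(A)$. For $O$, the instances $\frac3b\times(v,O)$ give $h(O)\gtrsim3d(O)$.

## 4. Max criterion: approximation results

For **Max** we have $u_j(S)=w_j$, so a saved item contributes the same amount whichever set contains it. We exploit this by letting $h_v$ depend on $w_v$.

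**Theorem 5.** *Let $f$ be **Max**. Use (6) with $(c_2,\dots,c_6)=(35,37,41,43,44)$ and $c_j=45$ for $j\ge7$. For every $\varepsilon>0$, Algorithm 1 with a suitable $k=O(1/\varepsilon)$ is a $(\frac7{10}-\varepsilon)$-approximation.*

**Proof.** Put
$$h_v=\max\{5p_v+2q_v,\ 7p_v-70w_v\},$$
and for $j\ge2$ let
$$U_j=2(\Phi_j+c_{j-1}-35)+5jc_j,\qquad G_j=7\Phi_j-35\max\{0,2j-7\}.$$

| $j$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $\Phi_j$ | 35 | 72 | 113 | 156 | 200 | 245 |
| $U_j$ | 350 | 699 | 1050 | 1399 | 1736 | 2083 |
| $G_j$ | 245 | 504 | 756 | 987 | 1225 | 1470 |

Each further step increases $U_j$ by at most 317 and $G_j$ by exactly 245. Hence $U_j\le350(j-1)$ and $G_j\ge245(j-1)$. Since $\frac{245}{350}=\frac7{10}$, it suffices, as in Theorem 3, to prove
$$h(A)\lesssim\sum_jU_j\omega_j\quad(A\in\mathcal A),\qquad h(O)\gtrsim\sum_jG_j\omega_j\quad(O\in\mathcal O).$$
Singletons are handled as before.

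Let $b=|O|$. If $b\in\{2,3\}$, add the instances $\frac7b\times(v,O)$ of (3). Since $q\le p$, the left side is at most $5p(O)+2q(O)\le h(O)$. The coefficient of $\omega_j$ on the right is $7\Phi_j=G_j$.

If $b\ge4$, add $2\times(v,O)$ for $v=1,2,3$, and $1\times(4,O)$. On the left, an item $v\le3$ contributes $5p_v+2q_v\le h_v$. Item 4 contributes $6p_4+q_4\le h_4+35w_4$, and an item $v\ge5$ contributes $7p_v\le h_v+70w_v$. Since $w_v=\sum_{j\ge v}\omega_j$ for $v\ge2$, we obtain
$$h(O)\gtrsim7g_O(O)-35w_4-70\sum_{v\ge5}w_v=\sum_jG_j\omega_j.$$

Now let $|A|\ge2$. Put $H=\{v\in A:h_v=5p_v+2q_v\}$, $B=A\setminus H$ and $t_j=|B\cap[j]|$. Then $w(B)\ge\sum_{j\ge2}t_j\omega_j$, and therefore
$$h(A)\le5p(H)+2q(H)+7p(B)-70\sum_{j\ge2}t_j\omega_j.\tag{9}$$
For $j\ge2$ and every integer $s\ge0$, we also have
$$s(c_j-35)-\Phi_s\le c_j-35,\tag{10}$$
because $0\le c_j-35\le10$ and $\Phi_s\ge35\max\{0,s-1\}$. In each case below, the left sides of the chosen instances of (2) add up to $5p(H)+2q(H)+7p(B)$.

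*Case 1: $1,2\in H$.* Use $2\times(1,H)$ and $2\times(2,[2])$. Also use $(v,\{v\})$, with multiplier 3 for $v=1,2$, multiplier 5 for the other items of $H$, and multiplier 7 for $v\in B$. In the resulting bound on (9), the coefficient of $\omega_j$ is
$$2(\Phi_j-\Phi_{t_j})+2(c_j+c_{j-1})+(5j+2t_j-4)c_j-70t_j.$$
By (10) with $s=t_j$, this is at most $U_j$.

*Case 2: some $x\in\{1,2\}$ lies in $B$.* Use $2\times(x,H\cup\{x\})$. Also use $(v,\{v\})$, with multiplier 5 for $v\in H\cup\{x\}$ and multiplier 7 for $v\in B-x$. The coefficient of $\omega_j$ is now
$$2(\Phi_j-\Phi_{t_j-1})+(5j+2t_j-2)c_j-70t_j.$$
By (10) with $s=t_j-1$, this is at most $2(\Phi_j+c_j-70)+5jc_j$. That is at most $U_j$, because $c_j-35\le c_{j-1}$. $\square$

## 5. Mean criterion: approximation results

For **Mean**, $d(S)=(1-1/|S|)\,w(S)$. Light items increase the saving of a heavy one with diminishing returns, so removing several of them can cost much more than the sum of the separate losses. We handle this by choosing four systems of loss and gain functions and averaging over them.

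Put $e_1=e_2=e_3=0$, $(e_4,e_5,e_6,e_7)=\frac1{60}(10,12,15,17)$, and $e_j=\frac{18}{60}$ for $j\ge8$. Let $E_0=0$ and $E_j=e_1+\dots+e_j$. Direct substitution gives
$$E_i\ge\tfrac3{10}(i-4)\quad(i\ge0),\qquad (j-1)e_j+e_{j-1}\le\tfrac{j-3}2\quad(j\ge3).\tag{11}$$
For $S=\{1,\dots,a\}$, the potential is
$$\varphi(S)=d(S)+\sum_{j=1}^a e_jw_j.\tag{12}$$
Since $d(S)\ge w_2+\dots+w_a$, we have $d\le\varphi\le\frac{13}{10}d$.

In this section $\omega_j=w_j-w_{j+1}$ for $1\le j\le a$, where $w_{a+1}=0$. For $X\subseteq S$, put
$$D_j(X)=|X\cap[j]|\Bigl(1-\frac1{|X|}\Bigr),\qquad F_j(X)=E_{|X\cap[j]|},$$
with $D_j(\emptyset)=0$. Both functions are non-decreasing in $X$, and
$$d(X)=\sum_j\omega_jD_j(X),\qquad\varphi(X)=\sum_j\omega_j\bigl(D_j(X)+F_j(X)\bigr).\tag{13}$$

Cut every set of $\mathcal A$ and of $\mathcal O$ into consecutive blocks of four items, the last possibly shorter. Regard each item as an edge joining its $\mathcal A$-block to its $\mathcal O$-block. This bipartite multigraph has maximum degree at most 4. By König's edge coloring theorem, the items can be given four colors so that no block contains a color twice. Fix such a coloring. Below, $\gamma$ denotes one of the four colors, and all averages are over $\gamma$.

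For $A\in\mathcal A$ with $|A|\ge2$, let $Z$ be its set of items of color $\gamma$. Let $x$ be the first item of $A\setminus Z$, so that $x\in\{1,2\}$. Put $Q=Z\cup\{x\}$ and $C=A\setminus Q$. We use functions of the form
$$L(R)=\pi(R\cap C)+\begin{cases}\ell&\text{if }R\cap Q\ne\emptyset,\\0&\text{otherwise,}\end{cases}\tag{14}$$
where $\ell\ge0$ and $\pi$ is a non-negative vector on $C$. They are non-decreasing and submodular, and non-negative combinations of them have the same form.

**Lemma 6.** *For every $A\in\mathcal A$ with $|A|\ge2$, there are loss functions $L_A^\gamma$ of the form (14), one for each color, such that the average of $L_A^\gamma(A)$ is at most $\frac32d(A)$.*

**Proof.** Fix $\gamma$. Let $F$ be non-decreasing on $2^A$, and suppose that $\pi\ge0$ and $\sigma$ satisfy
$$F(A)-F(A\setminus Y)\le\pi(Y)\le F(Y)+\sigma\qquad\text{for all }Y\subseteq C.\tag{15}$$
Put $\ell=F(A)+\sigma-\pi(C)$, which is non-negative by (15) with $Y=C$. The function (14) then satisfies $L(R)\ge F(A)-F(A\setminus R)$. For $R\subseteq C$ this is part of (15). If $R$ meets $Q$, then
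$$L(R)=F(A)+\sigma-\pi(C\setminus R)\ge F(A)-F(C\setminus R)\ge F(A)-F(A\setminus R).$$
Call $L(A)=F(A)+\sigma$ the *charge* of $F$.

We apply this construction to every $D_j$ and $F_j$, and let $L_A^\gamma$ be the sum of the resulting functions with weights $\omega_j$. By (13), it suffices to show that the average total charge of $D_j$ and $F_j$ is at most $\frac32D_j(A)$. This also gives $L_A^\gamma(\{v\})\le L_A^\gamma(A)\le6\,d(A)$, as required of a loss function.

Let $a=|A|$. Call the items of $[j]$ *heavy* and the others *light*, and let $m$ be the number of light items in $C$. For $D_j$, put $\pi_v=1$ on heavy items and $\pi_v=\theta$ on light items, where
$$\theta=\frac{j}{a(a-m)}\le\frac1a.$$
Removing $s\le m$ light items from $A$ decreases $D_j$ by $\frac{js}{a(a-s)}\le s\theta$. Removing a heavy item from any set decreases $D_j$ by at most 1. This proves the first inequality in (15).

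If $Y$ has $i\ge1$ heavy and $s$ light items, then
$$\pi(Y)-D_j(Y)=\frac{i}{i+s}+s\theta\le1.$$
If $Y$ has no heavy item, this difference is at most $m\theta\le1$. Thus $\sigma=1$ is always valid, and $\sigma=m\theta$ is valid when $C$ has no heavy item.

The function $F_j$ vanishes for $j\le3$ and needs no charge there. We distinguish three cases.

*Case $j=1$.* Item 1 always lies in $Q$, so we take $\sigma=m\theta=\frac1{1+|Z|}-\frac1a$. The average of $\frac1{1+|Z|}$ is $\frac34$ for $a=2$, $\frac58$ for $a=3$, and at most $\frac12$ for $a\ge4$. In each case, the average of $\sigma$ is at most $\frac12(1-\frac1a)=\frac12D_1(A)$.

*Case $j=2$.* If $\gamma$ is the color of item 1 or of item 2, then both items lie in $Q$, and we take $\sigma=m\theta\le1-\frac2a$. For the other two colors we take $\sigma=1$. The average is at most $1-\frac1a=\frac12D_2(A)$.

*Case $j\ge3$.* For $D_j$ we take $\sigma=1$. If $j\ge4$, then $Q$ contains at least two heavy items, namely $x$ and the item of color $\gamma$ in $[4]$. For $F_j$, put $\pi_v=e_j$ on heavy items and $\pi_v=0$ on light items. Since the $e_i$ are non-decreasing and $C$ has at most $j-2$ heavy items, (15) holds with $\sigma=(j-2)e_j-E_{j-2}$. The charge of $F_j$ is then $(j-1)e_j+e_{j-1}$. By (11), for every $j\ge3$ the total charge is at most
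$$D_j(A)+1+\frac{j-3}2\le\frac32D_j(A),$$
because $D_j(A)=j-\frac ja\ge j-1$. $\square$

For $O\in\mathcal O$, obtain $T_O^\gamma$ from $O$ by deleting the items of color $\gamma$ outside its first block.

**Lemma 7.** *For every $O\in\mathcal O$, the average of $\varphi(T_O^\gamma)$ is at least $\frac{39}{40}d(O)$.*

**Proof.** Write $T=T_O^\gamma$ and $b=|O|$. If $b\le4$, then $T=O$ and the claim is clear. Let $b\ge5$. At most $\lceil b/4\rceil-1$ items are deleted, so $|T|\ge\frac{3b+1}4$.

Fix $j$, and let $\Delta_j$ be the average of $D_j(O)-D_j(T)-F_j(T)$. By (13), it suffices to prove $\Delta_j\le\frac1{40}D_j(O)$. Let $s$ and $s'$ count the deleted items inside and outside $[j]$. Since $j\le b-s'$,
$$D_j(T)=j-s-\frac{j-s}{b-s-s'}\ge j-s-\frac{j}{b-s'}\ge D_j(O)-s-\frac{4js'}{b(3b+1)}.$$

If $j\le4$, then $s=0$ and $s'$ has average $\frac{b-4}4$. Hence
$$\Delta_j\le\frac{j(b-4)}{b(3b+1)}\le\frac{j(b-1)}{40b}=\frac{D_j(O)}{40},$$
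where we used $(b-1)(3b+1)-40(b-4)=3(b-7)^2+12>0$.

If $j\ge5$, then $s$ and $s'$ have averages $\frac{j-4}4$ and $\frac{b-j}4$. By (11), $F_j(T)\ge\frac3{10}(j-s-4)$, and this bound has average $\frac9{40}(j-4)$. With $z=j/b$, we obtain
$$\Delta_j\le\frac{j-4}{40}+\frac{z(1-z)}3\le\frac{j-z}{40}=\frac{D_j(O)}{40}.$$
The second inequality is equivalent to $40z^2-43z+12\ge0$, which holds because the discriminant is negative. $\square$

**Theorem 8.** *Let $f$ be **Mean**, and use the potential (12). For every $\varepsilon>0$, Algorithm 1 with a suitable $k=O(1/\varepsilon)$ is a $(\frac{13}{20}-\varepsilon)$-approximation.*

**Proof.** Fix $\gamma$. Take the loss functions of Lemma 6, and let $L_A^\gamma=0$ when $A$ is a singleton. Let $g_O(X)=\varphi(T_O^\gamma)$ if $T_O^\gamma\subseteq X$, and $g_O(X)=0$ otherwise. This function is supermodular. It is a gain function because $\varphi$ is non-decreasing and vanishes on singletons.

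Apply Lemma 2. Put $h_v=q_v$ if $v$ has color $\gamma$, and $h_v=p_v$ otherwise. For $|A|\ge2$, adding the instances $(x,Q)$ and $(v,\{v\})$, $v\in C$, of (2) gives
$$h(A)\le L_A^\gamma(A)+r(A).$$
This also holds for $A=\{v\}$, since then $h_v\le p_v\le r_v$.

The set $T_O^\gamma$ contains at most one item of color $\gamma$. Let $v$ be that item if it exists, and any item of $T_O^\gamma$ otherwise. Since $p\ge q\ge0$, inequality (3) gives
$$h(O)\ge q_v+p(T_O^\gamma-v)\ge\varphi(T_O^\gamma)-r(O).$$
Summing over both partitions, we get
$$\sum_{O\in\mathcal O}\varphi(T_O^\gamma)\le\sum_{A\in\mathcal A}L_A^\gamma(A)+\frac{94\,opt}k.$$
Averaging over the four colors and applying Lemmas 6 and 7 yields
$$\frac{39}{40}\,d(\mathcal O)\le\frac32\,apx+\frac{94\,opt}{k}.$$
Since $\frac23\cdot\frac{39}{40}=\frac{13}{20}$, the theorem follows from Lemma 1. $\square$
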